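# Cograph Editing and Labeled Hierarchies with Locally Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a hierarchical form of correlation clustering. Given a complete graph with labeled edges, we seek a rooted tree whose leaves are the vertices and whose internal nodes carry labels. An edge is an error if its label differs from that of the lowest common ancestor of its endpoints. With two labels this is Cograph Editing, and in general it is editing to a symbolic ultrametric. We prove that every symmetric norm of the per-vertex error counts can be minimized within a constant factor in polynomial time. This covers the number of errors at the worst vertex and all $\ell^p$ norms. The constant is very large, but it depends neither on the norm nor on the number of labels. The main tool is a local-to-global theorem: if erasing a few edges at each vertex makes all small vertex sets consistent with a tree, then the whole graph fits a tree with few errors at each vertex. We also show that, unlike in flat clustering, symmetry is needed: for general monotone norms, no constant factor is achievable unless P = NP.

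## 1. Introduction

Correlation clustering, due to Bansal, Blum, and Chawla [3], asks for a partition of a set of objects that agrees with pairwise judgments labeled $+$ or $-$. A partition is a tree of depth two, with the root labeled $-$ and the clusters labeled $+$. The label it predicts for a pair is the label of the pair's lowest common ancestor.

Many pairwise judgments come from deeper trees. Two genes are *orthologs* if their lowest common ancestor in a gene tree is a speciation, and *paralogs* if it is a duplication. Labelings that arise from trees in this way are the *symbolic ultrametrics* of Böcker and Dress [5]. With two labels, they are the labelings whose $+$ edges form a *cograph*, a graph with no induced path on four vertices [18]. Correcting an estimated orthology relation to a cograph is a basic step in one approach to phylogenomics [20].

Minimizing the total number of corrections is NP-hard [19, 22]. With two labels, the problem has a polynomial kernel [16]. Dondi, Lafond, and El-Mabrouk [14] gave an $n$-approximation for the edge-weighted version, showed that this version has no constant-factor approximation under the Unique Games Conjecture, and gave an approximation scheme for maximizing the number of correct edges in the unweighted case.

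A small total still allows the errors to concentrate on a few objects. For flat clustering, Puleo and Milenkovic [23] addressed this by minimizing a function of the number of errors at each vertex, such as the maximum. They rounded any fractional clustering of a complete graph while losing a factor of about $48$ at every vertex. The factor was lowered to $7$ by Charikar, Gupta, and Schwartz [9] and to $5$ by Kalhan, Makarychev, and Zhou [21]. Ratios of $4$ [17] and $3$ [7] were later obtained for the minimax objective, and one clustering can serve many norms at once [6, 13].

We prove that local error guarantees are possible for trees of arbitrary depth. For every symmetric norm of the error vector, and any number of labels, we obtain a constant-factor approximation (Theorem 3). In particular, if a graph can be made a cograph by changing at most $d$ pairs at each vertex, then we can efficiently do so by changing $O(d)$ pairs at each vertex. The classical objective is the special case of the $\ell^1$ norm. Our constants, including the exponent of the running time, are enormous, and we make no attempt to reduce them.

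The main difficulty is depth. A vertex may take part in linearly many splits of the tree, so it cannot afford even one error per split. In fact, the vertex-by-vertex guarantee of [23] is *false* for trees of arbitrary depth (Proposition 20), and asymmetric objectives are NP-hard to approximate within any constant (Theorem 21). We replace it with a different guarantee: for every $d$, the vertices with fractional error at most $d$ each have $O(d)$ errors *among themselves*.

A related line of work fits numerical ultrametrics [1]. Constant factors are known there for the total error [10] and for the number of changed distances [8, 11]. In those problems the value on an edge specifies its level in the tree, whereas here one label may occur at many levels.

Three of our steps have precedents. Heidrich, Irmai, and Andres [17] observed that the neighborhood of a high-degree vertex determines its cluster. Cohen-Addad et al. [10] reconciled clusterings at different levels from the bottom up. Coppersmith, Fleischer, and Rudra [12] analyzed the ordering of a tournament by a degree score.

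The paper is organized as follows. Section 2 states the results and reduces them to a combinatorial theorem. Section 3 gives a clustering procedure for a single label, and Section 4 uses it to build the tree. Appendix A contains the negative results, and Appendix B proves that the algorithm always makes progress.

## 2. Framework and Formal Definitions

Throughout, $G$ is a complete graph on a vertex set $V$ whose edges have labels from a finite set $\Sigma$.

**Definition 1.** A *hierarchy* $H$ on $V$ is a rooted tree with leaf set $V$ in which each internal node has at least two children and a label in $\Sigma$. It gives each pair $uv$ the label of $\operatorname{lca}(u,v)$. An edge is an *error* if its labels in $G$ and $H$ differ, and $\operatorname{err}(H)_v$ is the number of errors at $v$.

> **$f$-Hierarchy Editing**
> **Input:** A labeled complete graph $G$.
> **Output:** A hierarchy $H$ on $V$.
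> **Objective:** Minimize $f(\operatorname{err}(H))$.

**Assumption 1.** The function $f$ is a *symmetric norm*: a norm on $\mathbb R^V$ that is invariant under permutations and sign changes of the coordinates.

Our relaxation involves an absolute constant $r$, fixed below.

**Definition 2.** An *obstruction* is a set of edges spanning at most $r$ vertices, such that every hierarchy on those vertices has an error in the set. A *fractional hierarchy* is a vector $x\in[0,1]^{E(G)}$ whose sum over each obstruction is at least $1$. Its error vector is given by $\operatorname{err}(x)_v=\sum_u x_{uv}$.

A hierarchy restricts to a hierarchy on any subset of its leaves. Hence the indicator vector of its errors is a fractional hierarchy.

**Theorem 3.** *There are an absolute constant $C$ and a polynomial-time algorithm that, given $G$ and a fractional hierarchy $x$, finds a hierarchy $H$ with*
$$f(\operatorname{err}(H))\le C f(\operatorname{err}(x))$$
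*for every symmetric norm $f$. Consequently, $f$-Hierarchy Editing has a polynomial-time $2C$-approximation for every symmetric norm $f$ given by an evaluation oracle.*

Let $F$ be a set of *erased* edges, and let $F(v)=\{u: uv\in F\}$. The other edges are *known*. We say that $u$ is *known to* $v$ if $u\notin F(v)$; this includes $u=v$. A *completion* of $W\subseteq V$ is a hierarchy on $W$ with no error on a known edge. We call $F$ *consistent* if every set of at most $r$ vertices has a completion.

**Theorem 4.** *There are an absolute constant $C_0$ and a polynomial-time algorithm that, given $G$ and a consistent $F$, finds a hierarchy with the following property. For every integer $d\ge0$, the errors on known edges inside $\{v:|F(v)|\le d\}$ form a graph of maximum degree at most $C_0d$.*

*Proof of Theorem 3 from Theorem 4.* Let $F=\{e:x_e\ge r^{-2}\}$. This set meets every obstruction, so it is consistent. Also $d_v:=|F(v)|\le r^2\operatorname{err}(x)_v$. Let $H$ be given by Theorem 4.

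Fix $j$. Let $d$ be the $j$th largest of the numbers $d_v$, and let $t$ be the sum of the $j$ largest. Consider the sum of $\operatorname{err}(H)_v$ over any $j$ vertices. Erased edges contribute at most $t$. Known edges inside $\{v:d_v\le d\}$ contribute at most $jC_0d\le C_0t$. Charge each remaining error to an endpoint $u$ with the larger value of $d_u$. Fewer than $j$ vertices are charged, each at most $C_0d_u$ times, so these errors contribute at most $2C_0t$.

Thus the sum is at most $(3C_0+1)t$ for every $j$. Symmetric norms are monotone under this ordering of nonnegative vectors, known as weak majorization [4]. So we may take $C=(3C_0+1)r^2$.

For the last statement, if there is no obstruction we take $x=0$. Otherwise the fractional optimum is at least $r^{-2}f(1,0,\dots,0)$. There are polynomially many constraints, so the ellipsoid method [15] finds a fractional hierarchy within a factor $2$ of the optimum. ∎

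It remains to prove Theorem 4. Fix a consistent $F$. Except in Appendix A, *error* now means an error on a known edge. We use the constants
$$\delta=10^{-3},\qquad \Lambda=20/\delta,\qquad K=200\Lambda,\qquad \eta=1/(7\Lambda),$$
an integer $\kappa\ge 2$ with $100\kappa(1-\eta/2)^{\kappa-1}\le1$, and
$$\varepsilon=\min\{\eta/(4K),\ 1/(1000\kappa^2)\},\qquad r=\lceil1/\varepsilon\rceil,\qquad \mu=\varepsilon/4.$$

The *scales* are the numbers $\mu,1,2,4,8,\dots$. The scales up to $D$ sum to at most $2D$. Let $m_v$ be the smallest scale that is at least $|F(v)|$. For $U\subseteq V$ and a scale $D$, let $U_D=\{v\in U:m_v\le D\}$.

For a label $\sigma$, regarded as the background, we call $u$ a *$\sigma$-neighbor* of $v$ if $uv$ is known and its label is **not** $\sigma$. In any hierarchy, the pairs whose label is not $\sigma$ form a cograph. We use two facts about cographs.

**Observation 5.** *In a cograph, the following hold.*

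*(a) Every connected induced subgraph has diameter at most $2$.*

*(b) Let $Q,Q'$ be connected vertex sets containing a vertex $a$. Let $z\in Q$ and $z'\in Q'$, possibly equal, be distinct from $a$ and nonadjacent to $a$. Then $z$ and $a$ have a common neighbor in $Q'$, or $z'$ and $a$ have a common neighbor in $Q$.*

*Proof.* Shortest paths are induced, which gives (a). For (b), part (a) gives paths $zca$ in $Q$ and $z'c'a$ in $Q'$. Suppose $zc'$ and $z'c$ are nonedges. If $zz'$ is an edge, then $z'zca$ is an induced path. Otherwise $zcac'$ or $zcc'z'$ is an induced path. ∎

## 3. A Clustering Algorithm for One Label

Fix a label $\sigma$ and a set $U\subseteq V$. In this section, neighbors, walks and paths refer to $\sigma$-neighbors. Adjacency in a completion means having a label other than $\sigma$.

Let $\operatorname{dist}_D$ be the distance in the graph induced on $U_D$. A vertex of $U_D$ is *$D$-heavy* if it has more than $KD$ neighbors in $U_D$. Heavy vertices are useful because they have neighbors that are known to every vertex of any given short path in $U_D$.

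**Lemma 6.** *Let $w$ be $D$-heavy.*

*(a) If $w'$ is $D$-heavy and $\operatorname{dist}_D(w,w')\le16$, then $\operatorname{dist}_D(w,w')\le4$.*

*(b) At most $36D$ vertices $z$ satisfy $4\le\operatorname{dist}_D(z,w)\le17$.*

*Proof.* (a) Let $Q$ be a shortest path from $w$ to $w'$. Choose a neighbor $a\in U_D$ of $w$ known to all of $Q$. Then choose a neighbor $b\in U_D$ of $w'$ known to all of $Q\cup\{a\}$. In a completion of $Q\cup\{a,b\}$, a path of length at most $2$ joins $a$ and $b$, and its edges are known.

(b) For each such $z$, fix a shortest path $Q_z$ to $w$. Suppose that $z$ is known to all of $Q_{z'}$ and $z'$ is known to all of $Q_z$, where possibly $z=z'$. Choose a neighbor $a\in U_D$ of $w$ known to both paths. Apply Observation 5(b) in a completion of $Q_z\cup Q_{z'}\cup\{a\}$. It gives a path of two known edges from $z$ or $z'$ to $a$, which is impossible.

Each path has at most $18D$ vertices that are unknown to some vertex on it. So the number $N$ of such vertices $z$ satisfies $N^2\le 2\cdot18DN$. ∎

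By (a), being at distance at most $4$ is an equivalence relation on the $D$-heavy vertices, and distinct classes are more than $16$ apart. The following algorithm is therefore well defined. It creates nested sets called *cells*, each with a *center* $w_X$ and a *scale* $D_X$.

> **Algorithm 1.** Cluster $U$ against the background $\sigma$.
>
> For each scale $D$ in increasing order, up to a given bound that is at least $\max_{v\in U}m_v$:
>
> 1. For each $v\in U$ with $m_v=D$, create the *trivial* cell $\{v\}$, with center $v$ and scale $D$. The current cells now partition $U_D$.
> 2. Choose one vertex $w$ from each class of $D$-heavy vertices.
> 3. For each chosen $w$, replace the current cells $X$ with $\operatorname{dist}_D(w_X,w)\le8$ by their union. This is a *proper* cell, with center $w$ and scale $D$.
>
> The cells that are current at the end are called *blocks*.

We use the following terms for a cell $X$.

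- The *core* of $X$ is $\{x\in X:\operatorname{dist}_{D_X}(x,w_X)\le3\}$.
- For $x\in X$, the *chain* from $x$ to $X$ is the sequence $\{x\}=X_0,X_1,\dots,X_t=X$ of successive cells containing $x$. Consecutive centers are within distance $8$.
- A vertex $a\in V$ is *close* to $X$ if there is a walk of length at most $3$ from $a$ to $w_X$ whose vertices after $a$ lie in $U_{D_X}$.

Finally, a vertex $y\in V$ is *blind* to $x\in U$ if the core of some cell containing $x$ lies in $F(y)$. In that case $y$ can pay for an error on $xy$ with its own erased edges.

A chain may have more than $r$ cells, so we cannot take a completion of all its centers. The next two lemmas carry information along a chain one step at a time.

**Lemma 7.** *Let $X$ be a cell. Suppose $v\in X$, or more generally that $\operatorname{dist}_{D_{X'}}(v,w_{X'})\le11$ for a proper cell $X'$ on a chain to $X$. Then all but at most $26D_X$ neighbors of $v$ in $V$ are close to $X$.*

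*Proof.* This is clear if $X$ is trivial. Otherwise let $X'=X_i,\dots,X_t=X$ be the rest of the chain, with centers $w_j$ and scales $D_j$. For $j=i,\dots,t$ in turn, choose a shortest path in $U_{D_j}$ to $w_j$, starting at $v$ if $j=i$ and at $w_{j-1}$ otherwise. Then choose a neighbor $b_j\in U_{D_j}$ of $w_j$ that is known to every vertex chosen so far. At most $13$ vertices are chosen per scale. So at most $26D_j$ candidates are excluded, and $b_j$ exists.

All but at most $26D_X$ neighbors $a$ of $v$ are known to every chosen vertex. We claim that such an $a$ is joined to each $b_j$ by a path of length at most $2$ through chosen vertices.

For $j=i$, apply Observation 5(a) in a completion of the set consisting of $a$, the first path and $b_i$. For $j>i$, use the short path from $a$ to $b_{j-1}$, the $j$th path and $b_j$. In each case $a$ and $b_j$ are known to the whole set, so the resulting path has known edges. Taking $j=t$ shows that $a$ is close to $X$. ∎

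**Lemma 8.** *Let $X$ be a cell, and let $y\in V\setminus X$ have more than $405D_X$ neighbors that are not close to $X$. If $y$ has a neighbor $x\in X$ but no neighbor in the core of $X$, then some cell on the chain from $x$ to $X$ has its core in $F(y)$.*

*Proof.* Suppose each core on the chain contains a vertex known to $y$. Then two consecutive cores contain vertices $p,p'$ known to $y$, where $p$ is a neighbor of $y$ and $p'$ is not. Join them through the two centers by a walk $Q$ with at most $15$ vertices.

Lemma 7 applies to each vertex of $Q$. Since $15(26+1)=405$, some neighbor $a$ of $y$ is known to all of $Q$ and has no neighbor in $Q$. In particular $a,y\notin Q$. In a completion of $Q\cup\{a,y\}$, some edge $qq'$ of $Q$ has $y$ adjacent to $q$ but not to $q'$. Then $ayqq'$ is an induced path, a contradiction. ∎

**Proposition 9.** *Algorithm 1 has the following properties.*

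*(a) A proper cell $X$ contains its center. Its core has at least $KD_X/2$ vertices and omits at most $72D_X$ vertices of $X$. In particular, every cell is at most twice as large as its core.*

*(b) A vertex $y$ is blind to at most $2|F(y)\cap X|$ vertices of a block $X$.*

*(c) If $x\in U_D$, then at most $3D$ vertices of $V_D$ are blind to $x$.*

*(d) If $u,v\in U_D$ are neighbors in different blocks, then $v$ is blind to $u$ or $v$ has at most $KD$ neighbors in $U_D$.*

*Proof.* We use the following count. Suppose each cell in some family is at most twice as large as its core. Then the cells of the family whose cores lie in a set $Y$ cover at most $2|Y|$ vertices, because the maximal ones are disjoint.

Consider stage $D$, and assume (a) for the earlier cells. Let $X$ be a new cell with center $w$, and let $v$ be a $D$-heavy vertex in the class of $w$. By Lemma 7, some neighbor of $v$ in $U_D$ is close to the cell containing $v$ before step 3. The center of that cell is within distance $4$ of $v$, hence within distance $8$ of $w$. So $v\in X$.

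Now let $u\in U_D\setminus X$ be a neighbor of $v$, lying in the cell $X'$ before step 3. Then $\operatorname{dist}_D(v,w_{X'})>4$. So $v$ has no neighbor in the core of $X'$, and none of its neighbors in $U_D$ is close to $X'$. By Lemma 8, $v$ is blind to $u$ through an earlier cell. This proves (d). With $v=w$, it also gives $|X|\ge(K-2)D$.

Let $Y$ be the set in Lemma 6(b), and let $x\in X$ lie outside the core. If $\operatorname{dist}_D(x,w)\le14$, then $x\in Y$. Otherwise, take the first cell on the chain from $x$ to $X$ whose center is within distance $14$ of $w$. This cell precedes $X$, and its center is at distance at least $7$ from $w$, so its core lies in $Y$. Hence at most $2|Y|\le72D$ vertices of $X$ lie outside the core, and (a) follows.

Part (b) follows from (a) and the count. For (c), suppose $F(y)$ contains the core of a cell $X\ni x$, where $y\in V_D$. Then $D_X\le D$ and $y\in F(w_X)$. Summing $|F(w_X)|$ over the trivial cell and at most one proper cell per scale gives at most $3D$. ∎

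## 4. A Rounding Algorithm for Hierarchies

We build the hierarchy from the top down. On a set $S$, the natural step is to split $S$ into the blocks for some label. This can fail, because the known edges near the top of the tree may impose a cyclic order on small blocks. We therefore also use a second step, which orders such blocks by a score and peels them off.

Until the proof of Theorem 4, fix $S\subseteq V$ with $n=|S|>r$ and $m_v\le\varepsilon n$ for all $v\in S$. We consider only scales $D\le\varepsilon n$, and run Algorithm 1 through all of them. Let $N_\sigma(v)$ be the set of $\sigma$-neighbors of $v$ in $S$.

A vertex $v\in V$ with $m_v\le\varepsilon n$ is *outer* if $|N_\sigma(v)|\le\delta n$ for some $\sigma$. This label is unique, and we call it the *color* $\chi(v)$. Let $O_\sigma$ be the set of outer vertices in $S$ of color $\sigma$, and let $M=S\setminus\bigcup_\sigma O_\sigma$. A vertex $v\in S$ is *wide* if $|N_\sigma(v)|>\delta n/2$ for every $\sigma$. Every vertex of $M$ is wide.

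Run Algorithm 1 on each $O_\sigma$ against the background $\sigma$, and give its cells the color $\sigma$. We define two relations and a property of cells.

- Write $u\rightsquigarrow v$ if $v$ is outer and $u$ is a $\chi(v)$-neighbor of $v$. A known edge between outer vertices of different colors gives this relation in at least one direction.
- For cells of different colors, write $X\to Y$ if $x\rightsquigarrow y$ for some $x$ and $y$ in their respective cores. We also use this notation with $\{y\}$, for an outer vertex $y\notin S$.
- A cell $X$ of color $\sigma$ is *tainted* if $c\rightsquigarrow p$ for some wide vertex $c$ and some $p$ joined to $w_X$ by a path of $\sigma$-neighbors in $O_\sigma$ of length at most $3$.

For an outer vertex $v\in S$, let
$$\operatorname{In}(v)=\{z\in S\setminus O_{\chi(v)}:z\rightsquigarrow v\},\qquad \operatorname{Out}(v)=\{z\in S\setminus(M\cup O_{\chi(v)}):v\rightsquigarrow z\}.$$
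For a cell $X$, with unions ranging over all cells, let
$$A(X)=\operatorname{In}(w_X)\cup\bigcup_{Z\to X}\operatorname{In}(w_Z),\qquad B(X)=\operatorname{Out}(w_X)\cup\bigcup_{X\to Z}\operatorname{Out}(w_Z).$$
These sets estimate what lies above and below $X$. The *score* of $X$ is $s(X)=\Lambda|A(X)|-|B(X)|$. Let $\mathcal P$ be the family of untainted blocks with score at most $n$, and let $R=S\setminus\bigcup\mathcal P$. Then
$$|A(X)|\le 2n/\Lambda=\delta n/10\qquad\text{for all }X\in\mathcal P.\tag{1}$$

> **Algorithm 2.** Build a hierarchy on $S$, starting with $S=V$. Apply the first rule that fits, and recurse on the parts it produces.
>
> 1. If $|S|\le r$, return a completion of $S$.
> 2. If some $v\in S$ has $m_v>\varepsilon|S|$, join the parts $\{v\}$ and $S-v$ under a node with an arbitrary label.
> 3. (*Peel.*) If $\mathcal P\ne\emptyset$, the parts are the blocks of $\mathcal P$ in nondecreasing order of score, followed by $R$ if it is nonempty. Join each part $X$ but the last to the union of the later parts, under a node labeled $\chi(X)$.
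> 4. (*Split.*) Find $\sigma$ for which Algorithm 1 divides all of $S$ into at least two blocks. Join these parts under a node labeled $\sigma$.

Lemma 18 will show that rules 3 and 4 always produce at least two parts. We first study the peel.

Given a set $W$ of at most $100$ vertices, there is a *pivot* $h\in S\setminus W$ such that $vh$ is known and labeled $\chi(v)$ for every outer $v\in W$. Indeed, at most $100(\delta+2\varepsilon)n<n/2$ vertices are excluded. A *view* of $W$ is a completion of $W\cup\{h\}$. In a view, the *height* of $v$ is the number of tree edges from $h$ up to $\operatorname{lca}(v,h)$, and $\lambda(v)$ is the label of that node. Thus $\lambda(v)=\chi(v)$ for outer $v$.

**Observation 10.** *In a view, if $u$ is higher than $v$, then $uv$ receives the label $\lambda(u)$. Hence $u\rightsquigarrow v$ implies that $u$ is at least as high as $v$. If $u$ is also outer, then the heights are equal when $\chi(u)=\chi(v)$, and $u$ is strictly higher otherwise.*

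Whenever we compare heights, we take a view of the vertices under discussion together with the short paths and edges witnessing the relations in use. This never takes more than $100$ vertices. Core vertices then have the same height as their center, which we call the height of the cell. Consecutive cells on a chain have the same height. If $X\to Y$, then $X$ is higher than $Y$, so $Y\to X$ is impossible.

**Lemma 11.** *Let $x,y$ be outer vertices of different colors with $x\rightsquigarrow y$.*

*(a) If $x$ lies in a cell $X$ and $y$ is not blind to $x$, then $X\to\{y\}$. If $y$ lies in a cell $Y$ and $x$ is not blind to $y$, then $\{x\}\to Y$.*

*(b) If both hypotheses of (a) hold, then $X\to Y$.*

*Proof.* (a) Each core on the chain from $x$ to $X$ has a known edge to $y$. Consecutive cells have the same height, so the direction of the relation never changes. The second statement is symmetric.

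(b) Start from $X\to\{y\}$ and move along the chain from $y$ to $Y$ in the same way. We need a known edge between the core of $X$ and the core of each proper cell $Y'$ on that chain. If $X$ is trivial, one exists because $x$ is not blind to $y$. Otherwise, by Proposition 9(a), whichever of $X,Y'$ has the larger scale has a core vertex known to the center of the other. ∎

**Lemma 12.** *Let $X\to Y$ be cells.*

*(a) In a view witnessing $X\to Y$, every $p\in S$ that is at least as high as $X$ lies in $A(Y)\cup F(w_X)\cup F(w_Y)$.*

*(b) If both scales are at most $D$, then*
$$s(Y)-s(X)\ge|A(Y)\setminus A(X)|+|B(X)\setminus B(Y)|-3\Lambda D.$$

*(c) If $Y\in\mathcal P$, then $X$ is untainted, and so is every cell $Z$ with $Z\to X$.*

*Proof.* (a) Let $p$ be known to both centers. If $\lambda(p)\ne\chi(Y)$, then $p\in\operatorname{In}(w_Y)$. Otherwise $\lambda(p)\ne\chi(X)$, so $p$ is strictly higher than $X$ and $p\in\operatorname{In}(w_X)$.

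(b) Vertices of $A(X)$ are at least as high as $X$, so (a) gives $|A(X)\setminus A(Y)|\le2D$. A vertex of $B(Y)$ is lower than both cells, and its color differs from the color of at least one of them. If it is known to both centers, it therefore lies in $\operatorname{Out}(w_X)\cup\operatorname{Out}(w_Y)\subseteq B(X)$. Thus $|B(Y)\setminus B(X)|\le2D$, and the inequality follows.

(c) A wide vertex $c$ tainting $X$ or $Z$ is at least as high as $X$. By (1), the set in (a) has fewer than $\delta n/2$ vertices. So $c$ has known edges with different labels to two vertices of $S$ outside that set. Both are lower than $c$, contradicting Observation 10. ∎

**Lemma 13.** *Let $Y$ be a cell and $\mathcal X$ a family of blocks, all of scale at most $D$. Suppose that either*

- *$X\to Y$ and $s(X)\ge s(Y)-3\Lambda D$ for all $X\in\mathcal X$, or*
- *$Y\to X$ and $s(X)\le s(Y)+3\Lambda D$ for all $X\in\mathcal X$.*

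*Then $|\bigcup\mathcal X|\le25\Lambda D$. In particular, $\mathcal X$ contains no proper cell of scale exactly $D$.*

*Proof.* Consider the first case, and let $J$ be the union of the cores in $\mathcal X$, with $F(w_Y)$ removed. Then $J\subseteq\operatorname{In}(w_Y)\subseteq A(Y)$. By Lemma 12(b), $|J\setminus A(X)|\le6\Lambda D$ for each $X\in\mathcal X$.

Take $x,x'\in J$, possibly equal, in blocks $X,X'$. An outer vertex of $A(X)$ is strictly higher than $X$, so we cannot have both $x'\in A(X)$ and $x\in A(X')$. Hence $|J|^2\le2\cdot6\Lambda D|J|$. The blocks therefore contain at most $2(12\Lambda D+D)\le25\Lambda D$ vertices.

The second case is the same, using $\operatorname{Out}$ and $B$. The last statement holds because $KD/2>25\Lambda D$. ∎

**Lemma 14.** *Let $X\in\mathcal P$ have color $\sigma$, and let $c\in S\setminus X$ be wide.*

*(a) The vertex $c$ is blind to each of its $\sigma$-neighbors in $X$.*

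*(b) Suppose $c\in M$. Let $p\in X$ and $p'\in O_\sigma$ be $\sigma$-neighbors, both known to $c$, where $p'\in X$ or $p'$ is not wide. Then $c\rightsquigarrow p$ if and only if $c\rightsquigarrow p'$.*

*Proof.* Let $a\in N_\sigma(c)$ be close to $X$. If $a\in O_\sigma$, then $c$ taints $X$. If $a\in M$, then $a$ taints $X$. So $a$ is outer of another color, and heights give $a\in\operatorname{In}(w_X)\cup F(w_X)$. By (1), there are at most $\delta n/5$ such vertices, and none lies in the core of $X$. Lemma 8 now gives (a).

For (b), we have $|N_\sigma(c)|>\delta n$. Remove from this set:

- the at most $\delta n/5$ vertices close to $X$;
- the at most $2\varepsilon n$ vertices of $F(p)\cup F(p')$;
- the remaining $\sigma$-neighbors of $p$ and $p'$, of which there are at most $52\varepsilon n+\delta n/2$ by Lemma 7.

Some vertex $a$ remains. If $c$ were a $\sigma$-neighbor of exactly one of $p,p'$, then $a,c,p,p'$ would induce a path in a completion. ∎

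The next lemma bounds the errors of a single peel. Call an error *mixed* if its endpoints are outer and have different colors.

**Lemma 15.** *In a peel, each $v\in S_D$ receives at most $2KD$ errors to vertices of $S_D$, and at most $51\Lambda D$ of them are mixed.*

*Proof.* Every error has the form $x\rightsquigarrow y$, where $y\in Y\in\mathcal P$ and $x$ lies in a later part. By Proposition 9(b,c), at most $5D$ of the errors in question have one endpoint blind to the other. By Lemma 14(a), these include all errors with $x\in M$. By Proposition 9(d), at most $KD$ further errors join vertices of the same color.

For any other error, the block $X$ of $x$ satisfies $X\to Y$ by Lemma 11. It is untainted by Lemma 12(c), so its position after $Y$ implies $s(X)\ge s(Y)$. By Lemma 13, whichever of $X,Y$ has the larger scale is trivial. Thus both scales are at most $D$. Applying both cases of Lemma 13 to the block of $v$ bounds these errors by $50\Lambda D$. ∎

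We must now prevent errors from accumulating over many steps. The next lemma says that a vertex which cannot pay for an error is nearly uniform on its own part. Write $S[v]$ for the part containing $v$.

**Lemma 16.** *Suppose a peel makes an error $uv$ with $u,v\in S_D$, and $v$ is not blind to $u$. Then $v$ is outer and has at most $4KD$ $\chi(v)$-neighbors in $S[v]\cap V_D$.*

*Proof.* By Lemma 14(a), $v\notin M$. Let $\sigma=\chi(v)$. We count the vertices $z\in S[v]\cap V_D$ with $z\rightsquigarrow v$. Call $z$ *covered* if $uz$ is erased or is an error. By Lemma 15, at most $2KD+D$ vertices are covered.

**Case 1:** *$v$ lies in a block of $\mathcal P$.* If $u\in O_\sigma$, Proposition 9(d) gives the bound $KD$. Otherwise every $z$ is covered. For $u\in M$ this follows from Lemma 14(b). For outer $u$ it follows because $z$ and $v$ have the same height, which differs from that of $u$.

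**Case 2:** *$v\in R$ and $u\in O_\sigma$.* By Lemma 14(a), $v$ is not wide. At most $KD$ of the vertices $z$ lie in $O_\sigma$, by Proposition 9(d). Any other $z$ known to $u$ satisfies $z\rightsquigarrow u$, by heights if $z$ is outer and by Lemma 14(b) if $z\in M$. So these vertices are covered.

**Case 3:** *$v\in R$ and $u\in Y\in\mathcal P$, where $\chi(Y)\ne\sigma$.* Lemma 11 gives $\{v\}\to Y$. Hence $v$ has a mixed error to every core vertex of $Y$ outside $F(v)$. If $D_Y>D$, then $Y$ is proper and Lemma 15 gives $KD_Y/2\le(51\Lambda+1)D_Y$, which is false. So $D_Y\le D$, and Lemma 12(b) gives $s(\{v\})\le n+3\Lambda D$.

The cell $\{v\}$ is untainted by Lemma 12(c), so no $z$ lies in $M$. Every $z\in O_\sigma$ is higher than $u$, and hence covered. The vertex $v$ is blind to at most $2D$ of the others.

For each remaining $z$, its block $Z\subseteq R$ satisfies $Z\to\{v\}$ by Lemma 11. This block is untainted by Lemma 12(c), so $s(Z)>n\ge s(\{v\})-3\Lambda D$. If $D_Z>D$, then $Z$ is proper, contradicting Lemma 13 at scale $D_Z$. So Lemma 13 applies at scale $D$, and there are at most $25\Lambda D$ such vertices $z$.

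In each case the total is at most $4KD$. ∎

A nearly uniform vertex could still collect errors if vertices of other colors were repeatedly placed above it. The next lemma shows that those earlier errors force its own block to be peeled.

**Lemma 17.** *Let $x\in S$ and $y\notin S$ be outer, with colors $\sigma\ne\tau$ and $|N_\sigma(x)|,|N_\tau(y)|\le\eta n$. Suppose $x\rightsquigarrow y$ and $y$ is not blind to $x$. Then the block $X$ of $x$ belongs to $\mathcal P$, and $y$ is blind to every vertex of $X\setminus N_\tau(y)$.*

*Proof.* Let $X_0,\dots,X_t$ be the chain from $x$ to $X$, with centers $w_j$. By Lemma 11, $X_j\to\{y\}$ for all $j$.

Let $p\in S\setminus(N_\tau(y)\cup F(y))$, and suppose $p$ is at least as high as $X_j$ in a view. Then $p$ is higher than $y$, so $\lambda(p)=\tau$. Hence $p$ is strictly higher than $X_j$, and the view gives the label $\tau$ to $pw_j$ and, if $j\ge1$, to $pw_{j-1}$. In particular,
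$$N_\sigma(w_j)\subseteq N_\tau(y)\cup F(y)\cup N_\sigma(w_{j-1})\cup F(w_{j-1}).$$
By induction, $N_\sigma(w_X)$ lies in
$$E=N_\tau(y)\cup F(y)\cup N_\sigma(x)\cup\bigcup_{j=0}^tF(w_j),\qquad |E|\le(2\eta+4\varepsilon)n\le n/\Lambda.$$

The same argument now shows that every vertex of $S\setminus E$ is lower than $X$. Thus $A(X)\subseteq E$, so $s(X)\le n$. A wide vertex tainting $X$ would have known edges with different labels to two vertices of $S\setminus E$, contradicting Observation 10. So $X\in\mathcal P$.

Finally, if $y$ were not blind to some $x'\in X\setminus N_\tau(y)$, then $y\rightsquigarrow x'$. Lemma 11 would give $\{y\}\to X$, contradicting $X\to\{y\}$. ∎

**Lemma 18.** *We have $\mathcal P\ne\{S\}$. If $\mathcal P=\emptyset$, then for some label Algorithm 1 divides $S$ into at least two blocks.*

The proof is in Appendix B. We can now add up the errors.

*Proof of Theorem 4.* By Lemma 18, Algorithm 2 makes $O(|V|)$ calls, and each takes polynomial time. Fix a vertex $v$ and a scale $D\ge m_v$. We show that $v$ has at most $2D/\varepsilon$ errors $uv$ with $\max\{m_u,m_v\}=D$. In this count, *error* refers only to these.

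Follow the calls whose set $S$ contains $v$. Calls with $|S|<D/\varepsilon$ create at most $D/\varepsilon$ errors in total, so consider the earlier calls. There, rules 1 and 2 create no errors. A peel creates at most $2KD$ by Lemma 15, and so does a split by Proposition 9(b,d).

Suppose $v$ is blind to $u$ in the call that creates the error $uv$. Charge the error to the erased edges from $v$ to the block of $u$, using Proposition 9(b). The call separates that block from $v$, so these edges are never charged again. There are thus at most $2D$ such errors.

Call the other errors *unpaid*. A call creating an unpaid error has a *type* $\sigma$, which is $\chi(v)$ for a peel and the chosen label for a split. By Lemma 16 or Proposition 9(d),
$$v\text{ has at most }4KD'\ \sigma\text{-neighbors in }S[v]\cap V_{D'}\quad\text{for all scales }D\le D'\le\varepsilon|S|.\tag{2}$$
Let $\sigma$ be the type of the first such call, which creates at most $2KD$ errors. The later unpaid errors fall into three cases.

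**Case 1:** *Errors in or after the first call of a type $\sigma'\ne\sigma$.* Every known edge at $v$ leads to a $\sigma$-neighbor or a $\sigma'$-neighbor. So (2) bounds these errors by $2KD+8KD$.

**Case 2:** *Other errors whose label in $G$ is not $\sigma$.* By (2), there are at most $4KD$.

**Case 3:** *Other errors whose label in $G$ is $\sigma$.* Such an error $vy$ arises in a peel that places $y$ before $v$, with a color $\tau\ne\sigma$. Each $\tau$-neighbor of $y$ in $S[v]$ receives a wrong label to $y$. By Lemma 15, at most $2KD'$ of them lie in $V_{D'}$, for $D\le D'\le\varepsilon|S|$.

Consider the first peel after more than $3D$ such vertices $y$ have accumulated, and let its set have size $n$. Take $D'$ to be the largest scale at most $\varepsilon n$. By (2) and the preceding paragraph, in this call $|N_\sigma(v)|$ and each $|N_\tau(y)|$ are at most $4K\varepsilon n\le\eta n$. Also $v\rightsquigarrow y$.

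By Proposition 9(c), one of these vertices $y$ is not blind to $v$. So Lemma 17 applies, and the block $X$ of $v$ is peeled. The same lemma and Proposition 9(b) give $|X\cap V_D|\le2KD+2D$. This case therefore contributes at most $3D+2KD$ errors before that peel, $2KD$ in it, and $3KD$ after it. If there is no such peel, the first of these bounds suffices.

The total is at most $D/\varepsilon+24KD\le2D/\varepsilon$, as claimed. Summing over scales, the errors inside $V_D$ have maximum degree at most $4D/\varepsilon$.

For $d\ge1$, use the scale with $d\le D<2d$, which gives $C_0=8/\varepsilon$. For $d=0$, only the scale $\mu$ is involved, and $2\mu/\varepsilon<1$ shows that there are no errors. ∎

## Appendix A. Asymmetric Objectives and the Failure of Vertex-Wise Rounding

In this appendix $\Sigma=\{+,-\}$. We identify a labeling with its graph of $+$ edges, so hierarchies correspond to cographs.

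For $k\ge2$, the graph $G_k$ has a vertex $h$, vertices $c_1,\dots,c_k$, a set $W$ of size $k^2$, and sets $L_0,\dots,L_k$ with $|L_i|=2k^{i+3}$. Its edges are as follows:

- the vertices $c_i$ form a clique;
- each $c_i$ is adjacent to all of $L_0\cup\dots\cup L_i$;
- each vertex of $W$ is adjacent to all of $L_0\cup\{h\}$.

For a cograph $H$ on these vertices, define the *$i$th load* to be $\operatorname{err}(H)_{c_i}/|L_{i-1}|$.

**Lemma 19.**

*(a) For each $j\in[k]$, there is a cograph $H_j$ with no errors at $L_k\cup\{h\}$ and at most $k$ errors at each vertex of $L_0$. Its $j$th load is at most $3$, and its other loads are at most $3/k$.*

*(b) If a cograph has no errors at $L_k\cup\{h\}$ and fewer than $k^2$ errors at each vertex of $L_0$, then some load is at least $1/2$.*

*Proof.* (a) The graph $G'=G_k-W-h$ is built by adding isolated and dominating vertices, so it is a cograph. Let $I=L_0\cup\dots\cup L_{j-1}\cup\{c_1,\dots,c_{j-1}\}$. Delete the edges from $I$ to $G'-I$, and join $W$ to all of $I$. The result $H_j$ is a cograph. The vertex $c_i$ has at most $k+k^2$ errors, plus at most $2|L_{j-1}|$ more if $i\ge j$. The stated bounds follow.

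(b) Suppose all loads are below $1/2$. In the cograph, $c_1$ has a neighbor $x\in L_0$, and $c_k$ has a neighbor $z\in L_k$. Each pair $c_i,c_{i+1}$ has a common neighbor in $L_i$. So a path avoiding $W\cup\{h\}$ joins $x$ to $z$.

Some $w\in W$ is adjacent to $x$, and it is not adjacent to $z$. Hence the path has an edge $pq$ with $w$ adjacent to $p$ but not to $q$. Then $hwpq$ is an induced path, a contradiction. ∎

**Proposition 20.** *The graph $G_k$ has a fractional hierarchy $x$, which is even an average of integral solutions, such that no cograph $H$ satisfies $\operatorname{err}(H)_v\le c\operatorname{err}(x)_v$ for all $v$ when $c<k/12$.*

*Proof.* Average the error indicators of $H_1,\dots,H_k$. Each average load is at most $6/k$, so such an $H$ would contradict Lemma 19(b). ∎

**Theorem 21.** *For every constant $c$, it is NP-hard to approximate $f$-Hierarchy Editing within $c$ when there are two labels and $f$ is a monotone, polynomial-time computable norm that is part of the input.*

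*Proof.* We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_{ab}:[k]\to[k]$ for each edge $ab$, where $a$ is on the left. An assignment of values in $[k]$ to the vertices satisfies $ab$ if $\pi_{ab}$ sends the value of $a$ to the value of $b$. For every integer $d$, there is a constant $k\ge d$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a $1/d$ fraction of the edges can be satisfied [2, 24].

Take a disjoint copy of $G_k$ for each left vertex $a$, and write $c_i^a$ for its copy of $c_i$. Let $f(y)$ be the maximum of the following quantities:

- $k|y_v|$, for $v$ in any copy of $L_k\cup\{h\}$;
- $|y_v|/k$, for $v$ in any copy of $L_0$;
- $|y_v|/|V|$, for every $v$;
- for each right vertex $b$, with an empty maximum read as $0$,
$$\sum_{\beta=1}^k\max\bigl\{|y_{c_i^a}|/|L_{i-1}|:\ ab\text{ is an edge and }\pi_{ab}(i)=\beta\bigr\}.$$

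This is a monotone norm. Given a satisfying assignment, use $H_j$ in the copy of each left vertex with value $j$. In each sum, one term is at most $3$ and the others are at most $3/k$. The objective is therefore at most $6$.

Conversely, suppose a cograph has objective below $d/2$. Lemma 19(b) applies in each copy, so we can assign each left vertex an index with load at least $1/2$. Each right vertex then receives fewer than $d$ distinct projected values. Giving it the most frequent one satisfies more than a $1/d$ fraction of the edges. Taking $d>12c$ completes the proof. ∎

## Appendix B. Technical Details

We prove Lemma 18, using the notation of Section 4.

**The set $S$ is not a single peeled block.** Suppose $\mathcal P=\{S\}$, with color $\sigma$. For each $z$ in the core, fix a path $Q_z$ of $\sigma$-neighbors to $w_S$ of length at most $3$. At most $4(\delta+2\varepsilon)n<n/4$ vertices of $S$ lie on $Q_z$, have a $\sigma$-neighbor on it, or are unknown to a vertex on it.

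The core has at least $n/2$ vertices. So there are core vertices $z,z'$, each outside this set for the other. A completion of $Q_z\cup Q_{z'}$ contradicts Observation 5(b) with $a=w_S$.

From now on assume $\mathcal P=\emptyset$. We first show that a nearly uniform vertex determines the top label of suitable samples.

For $x\in O_\sigma$ with block $X$, let $Q_x$ be a walk from $x$ to $w_X$ through the centers of its chain, using a path of length at most $8$ at each scale. Let
$$E_x=N_\sigma(x)\cup Q_x\cup\bigcup_{q\in Q_x}F(q).$$
Summing over scales gives $|E_x|\le|N_\sigma(x)|+36\varepsilon n$.

**Lemma 22.** *Let $x\in O_\sigma$, and let $E\supseteq E_x$ have at most $n/\Lambda$ vertices. There are sets $Z_0\subseteq S\setminus E$ and $W_0\subseteq S$, with $|Z_0|\le3$ and $|W_0|\le8$, having the following property. Whenever $Z_0\subseteq Z\subseteq S\setminus E$, every completion of a set containing $Z\cup W_0$ gives $\operatorname{lca}(Z)$ the label $\sigma$.*

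*Proof.* We find $x'\in Q_x$ with $N_\sigma(x')\subseteq E$, and a walk $c\rightsquigarrow\cdots\rightsquigarrow x'$ with at most $8$ vertices, such that $c$ has known edges with two different labels to $S\setminus E$. Note that an outer vertex $c$ has this last property as soon as it has a $\chi(c)$-neighbor in $S\setminus E$.

If some vertex of $Q_x$ has a $\sigma$-neighbor in $S\setminus E$, let $c$ be the first such vertex and $x'$ its predecessor. Otherwise let $x'=w_X$. If $X$ is tainted, let $c$ be a wide vertex that taints it. If not, then $s(X)>n$, so there is $z\in A(X)\setminus E$. Since $\operatorname{In}(w_X)\subseteq E$, we have $z\in\operatorname{In}(w_Y)$ for some $Y\to X$, and we take $c=w_Y$.

Let $W_0$ be the walk. Let $Z_0$ consist of a pivot $h\in S\setminus E$ for $W_0$ and two vertices of $S\setminus E$ to which $c$ has different known labels. In a completion, $c$ lies below $\operatorname{lca}(Z)$, because it has two labels to $Z$. The height of $x'$ is at most that of $c$, so $x'$ also lies below $\operatorname{lca}(Z)$. Hence $\operatorname{lca}(x',z)=\operatorname{lca}(Z)$ for some $z\in Z$. The edge $x'z$ is known and has label $\sigma$. ∎

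**Some label splits $S$.** Suppose instead that for each $\sigma$, Algorithm 1 makes $S$ a single block against the background $\sigma$. By Proposition 9(a), there is a set $\Phi_\sigma$ of at most $72\varepsilon n$ vertices such that every $z\in S\setminus\Phi_\sigma$ has a path of $\sigma$-neighbors of length at most $3$ to a common center. Fix these paths. For $Z\subseteq S\setminus\Phi_\sigma$, let $W_\sigma(Z)$ be the union of the paths from $Z$.

We use the following fact.

> $(*)$ Suppose $|Z|\ge2$, and each $q\in W_\sigma(Z)$ has a $\tau$-neighbor in $Z$ for every $\tau\ne\sigma$. Then no completion of a set containing $W_\sigma(Z)$ gives $\operatorname{lca}(Z)$ the label $\sigma$.

To see this, note that $W_\sigma(Z)$ is connected by edges whose labels are not $\sigma$. So its lowest common ancestor has a label $\tau\ne\sigma$. If $\operatorname{lca}(Z)$ had label $\sigma$, it would be a proper descendant of that node. Some $q\in W_\sigma(Z)$ would then receive the label $\tau$ to all of $Z$, contrary to the hypothesis.

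Let $d_\sigma=\min_{v\in S}|N_\sigma(v)|$. There are three cases. All sets completed below have at most $r$ vertices.

**Case 1:** *Two labels have $d_\sigma\le3\eta n$.* Let $x,y$ be corresponding minimizers, and let $E=E_x\cup E_y$. Then $|E|\le7\eta n=n/\Lambda$. Apply Lemma 22 to both vertices, and let $Z$ be the union of the two sets $Z_0$. In a completion of $Z$ and both walks, $\operatorname{lca}(Z)$ has two different labels, a contradiction.

**Case 2:** *Some $d_\sigma\le\eta n$, and $d_\tau>3\eta n$ for all $\tau\ne\sigma$.* Apply Lemma 22 to a minimizer $x$ for $\sigma$, with $E=E_x\cup\Phi_\sigma$. Here $|E|\le2\eta n$. Form $Z$ by adding to $Z_0$ a total of $\kappa$ pairs of independent uniform samples from $S\setminus E$.

Fix $q\in S$. With probability at least $1/2$, the first vertex of a pair has a known edge to $q$, say with label $\tau_0$. If $\tau_0\ne\sigma$, the second vertex is a $\tau_0$-neighbor of $q$ with probability at least $\eta$. So with probability at least $\eta/2$, the pair contains a $\tau$-neighbor of $q$ for every $\tau\ne\sigma$.

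The paths from $Z$ have at most $20\kappa$ vertices, and each is independent of at least $\kappa-1$ pairs. Thus the hypothesis of $(*)$ fails with probability at most $20\kappa(1-\eta/2)^{\kappa-1}<1$. For a successful sample, $(*)$ contradicts Lemma 22.

**Case 3:** *Every $d_\sigma>\eta n$.* Let $Z_1$ and $Z_2$ each consist of $\kappa$ pairs of independent uniform samples from $S$. As above, a fixed vertex has known edges with different labels to the two members of a pair with probability at least $\eta/2$.

Suppose $Z_1$ has at least two vertices and no erased edge. Then all its completions have the same root label $\sigma$, because two spanning complete bipartite graphs on $Z_1$ must share an edge. Otherwise define $\sigma$ arbitrarily. In either event, $\sigma$ is independent of $Z_2$. Consider the following conditions:

- $Z_1$ has no erased edge, and $Z_2$ avoids $\Phi_\sigma$;
- each vertex of $Z_1\cup W_\sigma(Z_2)$ has two different known labels to $Z_2$;
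- each vertex of $Z_2$ has two different known labels to $Z_1$.

The probability that any of them fails is at most
$$4\kappa^2\varepsilon+144\kappa\varepsilon+12\kappa(1-\eta/2)^{\kappa-1}<1.$$
Take a successful sample and a completion of $Z_1\cup W_\sigma(Z_2)$. Each of $Z_1,Z_2$ lies below the lowest common ancestor of the other. So $\operatorname{lca}(Z_2)=\operatorname{lca}(Z_1)$, which has label $\sigma$. This contradicts $(*)$ and completes the proof of Lemma 18. ∎
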